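\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,geometry,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rad}{\mathrm{rad}}
\newcommand{\sw}{\mathrm{sw}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\val}{\mathrm{val}}

\begin{document}

\title{Online Statistical Arbitrage Against Adversarial Prices:\\ Optimal Growth and Optimal Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Online learning with memory has been used to construct mean-reverting portfolios without a model of the market, but its guarantees concern a proxy and do not imply any profit. In this work we determine how much wealth mean reversion guarantees. Suppose that in hindsight some basket of $n$ assets accumulated variance $Q$ inside a band whose half-width $B$ is large compared with one price move. We give a polynomial-time trader, who knows neither the basket nor the band and is never in debt, with log-wealth $(\pi^2/8-o(1))Q/B^2-O(n^2\log T)$ after $T$ rounds. The constant is optimal even for a trader who is told both, and it is attained although the best basket is NP-hard to approximate. The guarantee extends to vector-valued baskets, where it matches the minimax value of every symmetric convex price region. We show that the minimax regret against a $(1-\eps)$ fraction of this benchmark is $\tilde\Theta(\min\{n/\eps^2,n^2\})$. Our algorithms compete with all memory lengths at once, and the $n/\eps^2$ bound holds with transaction costs.
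\end{abstract}

\section{Introduction}

Statistical arbitrage is a standard approach to quantitative trading. The trader looks for a \emph{basket}, a linear combination of assets whose price keeps oscillating in a narrow band while the assets themselves wander. She then buys the basket when it is cheap and sells it when it is expensive. Classically, the basket is estimated on a training period, under a stochastic model of the prices \cite{Joh91,CdA13}.

Anava, Hazan and Mannor \cite{AHM13} proposed to dispense with the model. They view the choice of the weights $x_t$ as online convex optimization with memory $m$, and state an $\tilde{\mathcal O}(\sqrt T)$ policy regret bound for a proxy that measures the mean reversion of $x_t^\top y_t$, where $y_t$ is the price vector. Such a bound does not say that anything is earned, because $x_t^\top y_t$ is not the value of a portfolio once the weights change. If prices are constant and $x_t=(-1)^tx$, this sequence reverts perfectly, and yet no profit is possible. The choice of the memory length and the effect of transaction costs are also left open in \cite{AHM13}.

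We study the wealth itself, which depends on every position the trader has ever held. Suppose that an arbitrary price sequence turns out to contain a mean-reverting basket. How much can a trader be sure to earn, and how much does she lose by not knowing the basket in advance? We answer the first question with the exact constant, and the second up to logarithmic factors.

Earlier work treats parts of this question. For a single given asset, model-free profits from mean reversion were studied in \cite{CK11,AK13}. In continuous time, when the price region and the volatility are known, the optimal robust growth rate is a principal eigenvalue \cite{KR12}. For an interval this gives the classical constant $\pi^2/8$; see \cite{Vov12} for the passage from Brownian motion to individual paths. Universal portfolios \cite{Cov91,BK99,KV02,JOG22} compete with constant rebalanced portfolios, and their extension to price-dependent rules \cite{CSW19} is asymptotic and does not address running time. We know of no earlier efficient algorithm that attains the optimal growth rate when the basket is unknown.

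\subsection{Summary of Results}

Each basket receives a score, which is roughly
\[
\frac{\pi^2}{8}\cdot\frac{\text{realized variance}}{(\text{half-width of its band})^2}.
\]
We write $\Gamma_1$ for the best score of a basket in hindsight, over all bands and memory lengths, and $\Gamma\ge\Gamma_1$ for the best score of a vector of baskets.

\begin{table}[h]
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
Benchmark & Running time & Upper bound & Lower bound\\ \hline
$(1-\eps)\Gamma$ & polynomial & $\mathcal O(n\eps^{-2}\log^2T)$ & $\Omega(\min\{n\eps^{-2},n^2\})$\\ \hline
$\Gamma$ & polynomial & $\mathcal O(n^2\log T)$ & $\Omega(n^2)$\\ \hline
$\Gamma_1$ & polynomial & $\mathcal O(n^2\log T)$ & $n^{2-o(1)}$ (conditional)\\ \hline
$\Gamma_1$ & unrestricted & $\mathcal O(n\log T)$ & \\ \hline
\end{tabular}
\end{center}
\caption{Bounds on the benchmark minus the log-wealth. The first two lower bounds are unconditional and apply to all traders. The third relies on Assumption \ref{ass}.}
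\end{table}

Our first algorithm is deterministic, pays transaction costs, and has regret linear in $n$. The second attains the full benchmark with logarithmic regret. Together they are optimal, up to logarithmic factors, for every sufficiently small $\eps\ge0$.

Like \cite{AHM13}, we replace a basket by a positive semidefinite (PSD) matrix. Rounding the matrix back to a basket can lose a logarithmic factor \cite{NRT99}. Our main observation is that the matrix can be \emph{traded} directly, with no loss in the constant. Moreover, the relaxation is the exact value of the trading game: a trader who is told a symmetric convex region containing the prices, and a lower bound on their realized covariance, cannot guarantee a higher growth rate (Theorem \ref{thm:value}).

\section{Preliminaries and Model}\label{sec:pre}

We use $\|\cdot\|$ for the Euclidean and operator norms, and write $X\circ G=\mathrm{Tr}(XG)$ and $\|u\|_X=\sqrt{u^\top Xu}$. Throughout, $T\ge2$ and $\ell=\log(2T)\ge1$. Running times are in the real-number model, where solving a convex program of polynomial size counts as a polynomial-time operation.

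\subsection{The Trading Game}

An oblivious adversary fixes prices $y_0,\ldots,y_T\in\R^n$. They are measured from their initial values, so $y_0=0$, and their only restriction is $\|y_t-y_{t-1}\|\le1$. After seeing $y_t$ the trader chooses her holdings $h_t\in\R^n$, with $h_{-1}=h_T=0$. She pays $c\in[0,1/\sqrt n]$ per unit traded, so her wealth is
\[
W_t=1+\sum_{s<t}h_s^\top(y_{s+1}-y_s)-c\sum_{s\le t}\|h_s-h_{s-1}\|_1 .
\]
Every trader is required to keep $W_t\ge0$ at all times, on every price sequence.

\subsection{The Benchmark}

A \emph{spread} is a sequence $z_t=Ay_t-a$, where $A$ is a nonzero matrix with $n$ columns and $a$ is a vector. It is a \emph{basket} if $A=x^\top$ has one row. For a memory length $m\in\{1,\ldots,T\}$, its radius, swing and variance are
\begin{gather*}
\rad=\max_t\|z_t\|,\qquad \sw_m=\max\Big\{\|A\|,\ \max_{|t-s|\le m}\|z_t-z_s\|\Big\},\\
\var_m=\sum_{j=1}^{\lfloor T/m\rfloor}\big(\|z_{jm}-z_{(j-1)m}\|-2c_A\big)_+^2 .
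\end{gather*}
Here $c_A=\max_{\|e\|_\infty\le c}\|Ae\|$. For a basket this is $c\|x\|_1$, the cost of trading one unit. The \emph{score} is
\[
\frac{\pi^2}{8}\cdot\frac{\var_m}{(\rad+30\,\sw_m)^2}.
\]
It is invariant under scaling of the spread, and is essentially the inverse square of the rescaled range statistic \cite{Lo91}. The swing is a correction for discrete time, and is negligible when the band is much wider than one move.

Let $\Gamma$ be the supremum of the score over all spreads and all $m$, and let $\Gamma_1$ be its supremum over baskets. We measure performance by the \emph{$\eps$-regret}
\[
R_T^{\eps}=(1-\eps)\Gamma-\E[\log W_T],
\]
where the expectation is over the trader's randomness.

\subsection{Trading a Fixed Matrix}\label{sec:fixed}

Both algorithms split the initial wealth evenly among $T^3$ accounts, one for each triple $(m,R,S)\in\{1,\ldots,T\}^3$. The triple is a guess of the memory length, the radius and the swing. Netting the trades of different accounts can only reduce the costs. From now on we describe one account. Its \emph{dates} are the times $0,m,\ldots,\lfloor T/m\rfloor m$, and a \emph{period} is the interval between two successive dates.

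For $p\in\R^n$ let $\bar p=(p,R)\in\R^{n+1}$. Let $\K_0$ be the set of PSD matrices of order $n+1$ whose upper left $n\times n$ block is $\preceq I$ and whose last diagonal entry is at most $1$. The matrices that are consistent with the guess up to time $t$ form the convex set
\[
\K_t=\big\{X\in\K_0:\ \|\bar y_s\|_X\le R\text{ and }\|\bar y_s-\bar y_{s'}\|_X\le S\text{ for all }s,s'\le t,\ |s-s'|\le m\big\}.
\]
Define
\[
B=R+5S+17,\qquad\omega=\frac{\pi}{2B},\qquad\delta=\omega(S+3),\qquad\phi_X(p)=\cos\big(\omega\|\bar p\|_X\big)-\delta .
\]
To trade $X$ at the price $p$ is to hold $\nabla\log\phi_X(p)$ units per dollar of wealth. The next lemma shows that this converts variance into log-wealth at the rate $\omega^2/2=\pi^2/(8B^2)$, whatever the rank of $X$.

\begin{lemma}\label{lem:step}
Let $\tau\le\sigma\le\tau+m$ and $X\in\K_{\max\{\tau,\sigma-1\}}$. Let $\|p-y_\tau\|\le1$ and $\|p'-y_\sigma\|\le1$. Then $\phi_X(p)$ and $\phi_X(p')$ lie in $[2\delta,1]\subseteq[e^{-\ell},1]$. The return $\rho=1+\nabla\log\phi_X(p)^\top(p'-p)$ lies in $[\frac12,\frac32]$, and
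\[
\rho\ \ge\ \frac{\phi_X(p')}{\phi_X(p)}\exp\Big(\frac{\omega^2}{2}\|\bar p'-\bar p\|_X^2\Big).
\]
\end{lemma}

\section{Regret Linear in the Dimension, with Transaction Costs}\label{sec:first}

Our first algorithm keeps one matrix for a whole epoch. Between epochs it takes a mirror descent step with the log-determinant divergence
\[
D(X,Y)=\mathrm{Tr}(XY^{-1})-\log\det(XY^{-1})-(n+1),
\]
which was used for online matrix learning in \cite{DKJ07,Chr14}. Transaction costs are handled by the classical device of a shadow price between the bid and the ask \cite{JK95}. The analysis is given in Appendix \ref{app:first}.

Let $V(p)=\text{cash}+h^\top p$ be the value of the account at the price $p$. There are two kinds of trades at time $t$:
\begin{itemize}
\item \emph{Rebalance:} find $p\in y_t+[-c,c]^n$ that maximizes $\phi_X(p)/V(p)$, and change the holdings to $V(p)\nabla\log\phi_X(p)$.
\item \emph{Liquidate:} let $p=y_t-c\,\mathrm{sign}(h)$, and change the holdings to $0$.
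\end{itemize}
In both cases we call $p$ the price of the trade.

\begin{algorithm}[H]
\caption{Log-Determinant Arbitrage (one account)}\label{alg:one}
\begin{algorithmic}[1]
\STATE Input: $m,R,S$ and $\eps$. Set $\eta=\eps^2/(8\ell)$, $X=(1-\eps)I$ and $t=0$.
\WHILE{$t$ is not the last date}
\STATE Open an epoch: set $G=0$ and rebalance.
\REPEAT
\STATE Increase $t$ by one and observe $y_t$.
\STATE If $X\notin\K_t$, liquidate. We call this a \emph{stop}.
\STATE If $X\in\K_t$ and $t$ is a date: liquidate if $X\circ G\ge\ell/\eps$ or $t$ is the last date, and rebalance otherwise.
\STATE If a trade was just made at $p'$, and the previous one at $p$, add $\frac{\omega^2}{2}(\bar p'-\bar p)(\bar p'-\bar p)^\top$ to $G$.
\UNTIL{the account has been liquidated}
\STATE If $t$ is not a date, stay in cash until it is.
\STATE Set $Y=(X^{-1}-\eta G)^{-1}$ and $X=\arg\min_{X'\in(1-\eps)\K_t}D(X',Y)$.
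\ENDWHILE
\end{algorithmic}
\end{algorithm}

An epoch increases the log-wealth by at least $X\circ G-\ell$. In a long epoch the overhead $\ell$ is an $\eps$ fraction of the gain. A stop may end the epoch at a loss, but it exposes a direction in which $X$ is too large. The projection then brings $X$ closer to every consistent matrix, by enough to pay for the loss.

\begin{theorem}\label{thm:one}
Let $\eps\in(0,\frac13]$ and $c\in[0,1/\sqrt n]$. Algorithm \ref{alg:one} runs in polynomial time, and on every price sequence
\[
\log W_T\ \ge\ (1-3\eps)\,\Gamma-\frac{25(n+1)\log^2(2T)}{\eps^2}.
\]
\end{theorem}

\section{Logarithmic Regret at the Optimal Growth Rate}\label{sec:second}

We now take $c=0$ and remove the factor $1-3\eps$. The second algorithm averages over matrices in the manner of \cite{Cov91,HAK07}, and implements the average by sampling, as in \cite{KV02}. For a date $\tau$ let
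\[
G_\tau=\frac{\omega^2}{2}\sum_{j=1}^{\tau/m}(\bar y_{jm}-\bar y_{(j-1)m})(\bar y_{jm}-\bar y_{(j-1)m})^\top,\qquad
w_\tau(X)=1_{\{X\in\K_\tau\}}\,\phi_X(y_\tau)\,e^{X\circ G_\tau}.
\]

\begin{algorithm}[H]
\caption{Exponentially Weighted Arbitrage (one account)}\label{alg:two}
\begin{algorithmic}[1]
\STATE Input: $m,R,S$.
\FOR{each date $\tau$ except the last}
\STATE Draw $T$ independent matrices from the density proportional to $w_\tau$.
\STATE Give each sample $X$ an equal share of the wealth, and buy $\nabla\log\phi_X(y_\tau)$ units per dollar.
\STATE Close the position of $X$ at the first time $t$ with $X\notin\K_t$ or $t=\tau+m$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The weight $w_\tau(X)$ is the wealth that Lemma \ref{lem:step} promises to $X$. The actual wealth of $X$ is a complicated function, but the promised wealth is log-concave, and this makes the sampling efficient. Appendix \ref{app:second} proves the following.

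\begin{theorem}\label{thm:two}
Let $c=0$. Algorithm \ref{alg:two} can be implemented in polynomial time, and on every price sequence
\[
\E[\log W_T]\ \ge\ \Gamma-2(n+2)^2\log(2T).
\]
Without a restriction on the running time, a trader can guarantee $\E[\log W_T]\ge\Gamma_1-\mathcal O(n\log T)$.
\end{theorem}

\section{Lower Bounds}\label{sec:lower}

In this section $c=0$. The proofs appear in Appendix \ref{app:lower}. We first show that the benchmark cannot be improved. For a convex body $\mathcal C=-\mathcal C\subset\R^n$ and a matrix $Q\succeq0$, let
\[
\val(\mathcal C,Q)=\frac{\pi^2}{8}\max\big\{X\circ Q:\ X\succeq0,\ u^\top Xu\le1\text{ for all }u\in\mathcal C\big\}.
\]
A price sequence has \emph{type $(\mathcal C,Q)$} if it stays in $\mathcal C$ and $\sum_t(y_t-y_{t-1})(y_t-y_{t-1})^\top\succeq Q$.

\begin{theorem}\label{thm:value}
If $\mathcal C$ contains the ball of radius $r$, then every sequence of type $(\mathcal C,Q)$ has $\Gamma\ge(1+30/r)^{-2}\val(\mathcal C,Q)$. Conversely, for all large $T$ and every trader, even one who knows $\mathcal C$ and $Q$, some sequence of this type has $\E[\log W_T]\le\val(\mathcal C,Q)+n^2+1$.
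\end{theorem}

Thus Algorithm \ref{alg:two} attains the growth rate of an informed trader for all types simultaneously, up to a factor that tends to $1$ as $r$ grows. The next theorem shows that the additive terms of both algorithms are necessary.

\begin{theorem}\label{thm:lower}
There are absolute constants $\eps_0,C_0>0$ such that the following holds for all $n\ge2$, $\eps\in[0,\eps_0]$ and $T\ge C_0n^5$. For every trader there is a price sequence on which
\[
R_T^\eps=\Omega\big(\min\{n/\eps^2,\ n^2\}\big).
\]
\end{theorem}

One might hope to do better against single baskets. Finding the best one is not an option, so the trader has to be improper, as in \cite{HKS12}.

\begin{proposition}\label{prop:np}
It is NP-hard to approximate the best score of a basket with $m=1$ within any constant factor smaller than $17/16$.
\end{proposition}

For general efficient traders we use the conjectured hardness of finding a noisy sign vector in a random subspace.

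\begin{assumption}\label{ass}
Let $\beta\in(0,1)$. No randomized polynomial-time algorithm, given $\lceil n^{2-\beta}\rceil$ vectors in $\R^n$, distinguishes the following cases with error probability $o(1)$:
\begin{enumerate}
\item The vectors are independent standard Gaussians.
\item The vectors are as above, except that their components along a hidden uniformly random unit vector $x$ are replaced by independent random signs plus independent uniform noise from $[-1/n,1/n]$.
\end{enumerate}
\end{assumption}

Evidence for a threshold at $n^2$ samples in problems of this form, including low-degree lower bounds, is given in \cite{MW21,DDW21}. The lattice algorithm of \cite{ZSWB22} requires exponentially small noise.

\begin{theorem}\label{thm:comp}
Under Assumption \ref{ass}, for every $\beta>0$, no polynomial-time trader guarantees $\E[\log W_T]\ge\Gamma_1-n^{2-\beta}\,\mathrm{polylog}(T)$.
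\end{theorem}

\section{Application to Mean-Reverting Portfolios}\label{sec:app}

We return to the task of \cite{AHM13}, the online construction of a mean-reverting portfolio. We require it to be self-financing, so that its value is $P_t=\sum_{s<t}x_s^\top(y_{s+1}-y_s)$.

\begin{corollary}
Let $c=0$. A deterministic polynomial-time algorithm chooses $x_t$ so that, on every price sequence, $|P_t|<1$ for all $t$ and $P$ crosses the interval $[-\frac12,\frac12]$ at least $\Gamma/3-\mathcal O(n\log^2T)$ times.
\end{corollary}

\begin{proof}
Simulate Algorithm \ref{alg:one} with $\eps=1/50$. By Lemma \ref{lem:step}, an account buys at most $\omega/(2\delta)\le1/8$ units per dollar, and retains half of its value until its next trade. Hence $\|h_t\|\le W_t/4$.

Alternate between two phases. In the first, play $x_t=(1+P_t)h_t/W_t$ until $P_t\ge\frac12$. In the second, play $x_t=-(1-P_t)h_t/W_t$ until $P_t\le-\frac12$. During a phase the quantity $1+P_t$, respectively $1-P_t$, is proportional to $W_t$. It is therefore positive and at most $\frac32\cdot\frac54=\frac{15}8$. This gives $|P_t|<1$, and shows that the corresponding quantity of the next phase starts at $\frac18$ or more. So $W$ grows by a factor of at most $15$ in each phase. Every phase except the first and the last is a crossing, and $0.94/\log15>1/3$.
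\end{proof}

The number of crossings is also the proxy closest to the practice of pairs trading. Since $\Gamma_1$ ranges over all memory lengths, it controls this proxy even when the crossings have very different durations.

\begin{corollary}\label{cor:cross}
Let $\lambda=1+\lfloor\log_2T\rfloor$. Suppose that a basket $x$ moves by at least $\alpha\ge8\lambda c\|x\|_1$ over each of $k$ non-overlapping time intervals. Then Algorithm \ref{alg:one} with $\eps=1/6$ satisfies
\[
\log W_T\ \ge\ \Omega\Big(\frac{k\alpha^2}{\lambda^2(\rad+\|x\|)^2}\Big)-\mathcal O(n\log^2T).
\]
\end{corollary}

\begin{proof}
We use the Rademacher--Menshov decomposition. Split each interval into at most $2\lambda$ dyadic intervals, with price changes $\Delta_i$. Then $\sum_i(|\Delta_i|-2c\|x\|_1)_+\ge\alpha/2$, so the squares of these terms sum to at least $\alpha^2/(8\lambda)$. One of the $\lambda$ dyadic lengths $m$ therefore has $\var_m\ge k\alpha^2/(8\lambda^2)$. Apply Theorem \ref{thm:one}, using $\sw_m\le2\,\rad+\|x\|$.
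\end{proof}

We do not know whether an efficient trader can avoid the factor $\lambda^2$ in Corollary \ref{cor:cross}, or whether Theorem \ref{thm:two} extends to $c>0$.

\appendix

\section{Complete Analysis for Section \ref{sec:first}}\label{app:first}

We begin with two facts that serve both algorithms, and then analyze the epochs of Algorithm \ref{alg:one}.

\subsection{Background}

\begin{proof}[Proof of Lemma \ref{lem:step}]
Since $X\in\K_0$, we have $\|(e,0)\|_X\le\|e\|$ for all $e\in\R^n$. The constraints of $\K_{\max\{\tau,\sigma-1\}}$ and the triangle inequality give
\[
\|\bar p\|_X\le R+2,\qquad\|\bar p'\|_X\le R+2,\qquad\|\bar p'-\bar p\|_X\le S+3 .
\]
As $\cos(\pi u/2)\ge1-u$ on $[0,1]$, we have $\cos(\omega(R+2))\ge5(S+3)/B\ge3\delta$. Thus $\delta\le\frac13$, and both values of $\phi_X$ lie in $[2\delta,1]$. Also $B\le23T$, so $2\delta\ge4\pi/(23T)\ge e^{-\ell}$.

Let $v=\omega X^{1/2}\bar p$ and $\Delta=\omega X^{1/2}(\bar p'-\bar p)$, so that $\|\Delta\|\le\delta$. The function $F(v)=\cos\|v\|$ is smooth and $1$-Lipschitz, and
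\[
\phi_X(p)\,\rho=F(v)+\nabla F(v)^\top\Delta-\delta .
\]
In particular, $|\rho-1|\le\delta/(2\delta)=\frac12$.

At a point of norm $r\le\pi/2$, the Hessian of $F$ has the radial eigenvalue $-\cos r$, and its other eigenvalues equal $-(\sin r)/r\le-\cos r$. Therefore $\nabla^2F\preceq-F\cdot I$ on the segment from $v$ to $v+\Delta$, in any dimension. By Taylor's formula,
\begin{align*}
F(v)+\nabla F(v)^\top\Delta-F(v+\Delta)&\ge\|\Delta\|^2\int_0^1(1-s)F(v+s\Delta)\,ds\\
&\ge\|\Delta\|^2\int_0^1(1-s)\big(F(v+\Delta)-(1-s)\delta\big)ds\\
&=\|\Delta\|^2\Big(\frac{\phi_X(p')}{2}+\frac\delta6\Big).
\end{align*}
With $u=\|\Delta\|^2/2$ this reads $\phi_X(p)\rho\ge\phi_X(p')(1+u)+u\delta/3$. Since $u\le\delta/6$, we have $e^u-1-u\le u^2\le u\delta/3$. As $\phi_X(p')\le1$, it follows that $\phi_X(p)\rho\ge\phi_X(p')e^u$.
\end{proof}

Next we choose the account that competes with a given spread. Fix a spread and a memory length $m$, and scale the spread so that $\|A\|=1$. Then $1\le\sw_m\le T$. We may assume that $\rad\le T$, since otherwise taking $a=0$ can only increase the score. Consider the account with
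\[
R=\max\{1,\lceil\rad\rceil\},\qquad S=\lceil\sw_m\rceil,
\]
and put
\[
\bar A=[\,A,\ -a/R\,],\qquad X^*=\bar A^\top\bar A,\qquad g^*=\frac{\omega^2}2\var_m,\qquad\theta=(2T)^{-2}.
\]

\begin{lemma}\label{lem:comp}
The score of the spread is at most $g^*$. Each period contributes at most $1$ to $g^*$, so $g^*\le T$. Moreover, $X^*\in\K_T$ and $\theta\K_0\subseteq\K_T$.
\end{lemma}

\begin{proof}
The first claim follows from $B\le\rad+5\,\sw_m+23\le\rad+30\,\sw_m$. A period contributes at most $\omega^2S^2/2\le1$. We have $\bar A\bar y_t=z_t$ and $\|a\|=\|z_0\|\le R$, so $X^*\in\K_T$. Finally, for $X\in\K_0$ all the norms in the definition of $\K_T$ are at most $T+R\le2T$. For $\theta X$ they are at most $1$.
\end{proof}

It suffices to compare the log-wealth of this account, started with one dollar, to $g^*$. The initial split costs a further $3\log T\le3\ell$.

\subsection{The Gain in One Epoch}

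\begin{lemma}\label{lem:epoch}
In Algorithm \ref{alg:one} the wealth is always positive. If an epoch uses $X$ and ends with the matrix $G$, then $X\circ G\le2\ell/\eps$, and the epoch multiplies the wealth by at least $\exp(X\circ G-\ell)$.
\end{lemma}

\begin{proof}
We claim that a trade at the price $p$, including its cost, leaves $V(p)$ unchanged. This is clear for a liquidation. Consider a rebalancing from $h$ to $h'$. The function $V$ is positive on the box $y_t+[-c,c]^n$: either the account is in cash, or Lemma \ref{lem:step} applies to its previous trade. The gradient of $\log\phi_X-\log V$ at the maximizer $p$ is $(h'-h)/V(p)$. By optimality, $h'_i>h_i$ implies $p_i=y_{t,i}+c$, and $h'_i<h_i$ implies $p_i=y_{t,i}-c$. The cash paid is therefore
\[
(h'-h)^\top y_t+c\|h'-h\|_1=(h'-h)^\top p,
\]
which proves the claim.

Let $p_0,\ldots,p_k$ be the prices of the trades in the epoch. By the claim, the wealth is multiplied by the product of the returns from $p_{i-1}$ to $p_i$. The bounds of Lemma \ref{lem:step} telescope to $e^{X\circ G}\phi_X(p_k)/\phi_X(p_0)\ge e^{X\circ G-\ell}$. The same lemma, with $p'=y_t$, gives positivity at all intermediate times.

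Each trade adds at most $\delta^2/2$ to $X\circ G$, and $X\circ G<\ell/\eps$ before the last rebalancing. Hence $X\circ G\le\ell/\eps+\delta^2\le2\ell/\eps$ at the end.
\end{proof}

\subsection{Proof of Theorem \ref{thm:one}}

Let $X_k,G_k,Y_k$ be the matrices of epoch $k$. Write $g_k=X_k\circ G_k$ and $g=\sum_kg_k$, and let $N$ be the number of stops. An epoch ends with a stop, or with $g_k\ge\ell/\eps$, or at the last date. There are thus at most $N+\eps g/\ell+1$ epochs. By Lemma \ref{lem:epoch}, the final wealth $W$ of the account satisfies
\begin{equation}\label{eq:wealth}
\log W\ge(1-\eps)g-\ell N-\ell .
\end{equation}

We compare the iterates with
\[
U=(1-\eps)U',\qquad U'=\Big(1-\frac1T\Big)X^*+\frac\theta TI .
\]
By Lemma \ref{lem:comp}, $U\in(1-\eps)\K_t$ for all $t$. Since $\mathrm{Tr}\,U'\le n+1$ and $U'\succeq e^{-3\ell}I$,
\begin{equation}\label{eq:init}
D(U,X_1)=D(U',I)\le3(n+1)\ell .
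\end{equation}

A period without a stop begins and ends with trades of the same epoch. Their prices are within $c$ of the market prices in every coordinate. The period therefore contributes at least as much to $X^*\circ\sum_kG_k$ as it does to $g^*$. So $X^*\circ\sum_kG_k\ge g^*-N$, and because $g^*\le T$,
\begin{equation}\label{eq:comp}
U\circ\sum_kG_k\ge(1-\eps)g^*-N-1 .
\end{equation}

We turn to the updates. The matrix $\eta X_k^{1/2}G_kX_k^{1/2}$ is PSD, with trace $\eta g_k\le\eps/4$. Hence $Y_k$ is well defined, $Y_k\succeq X_k$, and
\begin{align*}
D(U,X_k)-D(U,Y_k)&=\eta\,U\circ G_k+\log\det\big(I-\eta X_k^{1/2}G_kX_k^{1/2}\big)\\
&\ge\eta\,U\circ G_k+\log(1-\eta g_k)\ \ge\ \eta\,U\circ G_k-(1+\eps)\eta g_k .
\end{align*}
First-order optimality of the projection gives the generalized Pythagorean inequality
\[
D(U,Y_k)-D(U,X_{k+1})\ge D(X_{k+1},Y_k)\ge0 .
\]
Suppose that epoch $k$ ends with a stop. Then $X_k$ violates a constraint $\|u\|_X\le b$ of $\K_t$, where $b\in\{R,S\}$. So $\|u\|_{Y_k}^2>b^2$, whereas $\|u\|^2_{X_{k+1}}\le(1-\eps)b^2$. It follows that one of the eigenvalues $\mu_i$ of $Y_k^{-1/2}X_{k+1}Y_k^{-1/2}$ is at most $1-\eps$, and
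\[
D(X_{k+1},Y_k)=\sum_i(\mu_i-1-\log\mu_i)\ge\eps^2/2=4\eta\ell .
\]
We sum over the epochs, divide by $\eta$, and use \eqref{eq:init}, \eqref{eq:comp} and $\ell\ge1$:
\[
(1+\eps)g\ \ge\ (1-\eps)g^*+3\ell N-1-\frac{24(n+1)\ell^2}{\eps^2}.
\]
Substitute this in \eqref{eq:wealth}. The coefficient of $N$ is nonnegative because $\frac{1-\eps}{1+\eps}\ge\frac13$. Also $\frac{(1-\eps)^2}{1+\eps}\ge1-3\eps$. Therefore
\[
\log W\ge(1-3\eps)g^*-\frac{24(n+1)\ell^2}{\eps^2}-\ell-1 .
\]
The stated bound follows after subtracting $3\ell$ for the initial split, since $4\ell+1\le(n+1)\ell^2/\eps^2$.

As for the running time, the projection is a convex program with $\mathcal O(T^2)$ linear constraints over $(1-\eps)\K_0$. A rebalancing maximizes the ratio of the positive concave function $\phi_X$ to the positive affine function $V$ over a box. This is a convex program in the variables $(p/V(p),1/V(p))$. \qed

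\section{Complete Analysis for Section \ref{sec:second}}\label{app:second}

We analyze Algorithm \ref{alg:two} with approximate samples, and then explain how to generate them.

\subsection{The Regret Bound}

Suppose that the samples at the date $\tau$ are independent, with a common law on $\K_\tau$ that is within total variation distance $1/T$ of the required one. Let $Z_\tau=\int w_\tau(X)\,dX$. The integral is over the symmetric matrices, a space of dimension $\nu=(n+1)(n+2)/2$.

Let $\rho(X)$ be the return of the position of $X\in\K_\tau$. By Lemma \ref{lem:step}, the value of this position stays between $\frac12$ and $\frac32$ times its initial value, so the wealth stays positive. Moreover,
\[
w_\tau(X)\rho(X)\ge w_{\tau+m}(X).
\]
For $X\in\K_{\tau+m}$ this is the inequality of the lemma, and otherwise the right-hand side is zero. The mean return of an exact sample is therefore at least $Z_{\tau+m}/Z_\tau$.

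Approximate sampling changes the mean by at most $1/T$, and its logarithm by at most $2/T$. For $u,\mu\in[\frac12,\frac32]$ we have $\log u\ge\log\mu+(u-\mu)/\mu-2(u-\mu)^2$, and the average of the $T$ returns has variance at most $1/(4T)$. Hence the expected log-return of the period is at least $\log(Z_{\tau+m}/Z_\tau)-3/T$. Summing up to the last date $\bar\tau$, we get
\begin{equation}\label{eq:Z}
\E[\log W]\ge\log(Z_{\bar\tau}/Z_0)-3 .
\end{equation}

Clearly $Z_0\le\mathrm{vol}(\K_0)$. By Lemma \ref{lem:comp}, the set $(1-\frac1T)X^*+\frac\theta T\K_0$ is contained in $\K_T$. Its volume is at least $e^{-3\nu\ell}\mathrm{vol}(\K_0)$. Since $c=0$ we have $X^*\circ G_{\bar\tau}=g^*\le T$, so $w_{\bar\tau}\ge e^{g^*-1-\ell}$ on this set. Together with the initial split, this gives
\[
\E[\log W_T]\ge g^*-3\nu\ell-4\ell-4\ge g^*-2(n+2)^2\ell .
\]

For the second claim of Theorem \ref{thm:two}, take $X=uu^\top$ and replace $dX$ by the Lebesgue measure on $\mathcal U=\{(x,x'):\|x\|\le1,\ |x'|\le1\}\subset\R^{n+1}$. Inequality \eqref{eq:Z} still holds. The set $\{u:uu^\top\in\K_T\}$ is convex and contains $\sqrt\theta\,\mathcal U$. For a basket it also contains $u^*=\bar A^\top$. All of its points satisfy $\|u\|_{G_{\bar\tau}}\le\sqrt T$. On its subset $(1-\frac1T)u^*+\frac{\sqrt\theta}T\mathcal U$ we thus have $\|u\|_{G_{\bar\tau}}\ge\sqrt{g^*}-2/\sqrt T$, which implies $\|u\|^2_{G_{\bar\tau}}\ge g^*-4$. This subset has relative volume $(2T^2)^{-(n+1)}$, so the regret is $\mathcal O(n\log T)$.

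\subsection{Efficient Implementation of Algorithm \ref{alg:two}}

We use the following consequence of \cite{LV06}. Let $w$ be a log-concave function on a convex body, given by an evaluation oracle. Suppose that the body contains a given ball of radius $r_1$ and lies in a given ball of radius $r_2$, and that $\log w$ varies by at most $r_3$ on it. Then one can sample from the density proportional to $w$, within total variation distance $\xi$, in time polynomial in the dimension, $r_2/r_1$, $r_3$ and $1/\xi$.

To see that $w_\tau$ is log-concave, note that $u=\omega^2\|\bar y_\tau\|_X^2$ is linear in $X$. Writing $r=\sqrt u$, we have
\[
\frac{d}{du}\log\big(\cos\sqrt u-\delta\big)=-\frac{\tan r}{2r}\cdot\frac1{1-\delta/\cos r}.
\]
Both fractions are positive and increasing in $r$ on the relevant range, where $r<\pi/2$ and $\cos r\ge3\delta$. So $\log\phi_X(y_\tau)$ is concave in $X$, and the remaining term $X\circ G_\tau$ is linear.

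The body $\K_\tau$ contains the Frobenius ball of radius $\theta/2$ around $\theta I/2$, and lies in the ball of radius $n+1$ around $0$. On it, $\log w_\tau\in[-\ell,T]$. The sampler therefore runs in polynomial time, which completes the proof of Theorem \ref{thm:two}. \qed

\section{Complete Analysis for Section \ref{sec:lower}}\label{app:lower}

The wealth of a trader is a nonnegative martingale when prices follow a random walk. We obtain the lower bounds by conditioning such a walk to stay in a band.

\subsection{Confined Walks}

A \emph{visit} along a vector $e$, with parameters $N$ and $N'$, is a price sequence $\xi_te$ with $N+N'$ steps. Here $\xi$ is a simple random walk that starts at $0$, and is frozen at its first zero from time $N$ on. Let $\E_0$ denote expectation under this law. For an integer $b\ge2$, let $E_b$ be the event that $|\xi_t|<b$ throughout and that the walk ends at $0$. Let $q_b$ be its probability, and let $\psi(b)=-\log\cos\frac{\pi}{2b}$. Note that
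\begin{equation}\label{eq:psi}
\psi(b)=\frac{\pi^2}{8b^2}+\mathcal O(b^{-4}),\qquad-\psi'(b)\ge\frac{\pi^2}{4b^3}.
\end{equation}

\begin{lemma}\label{lem:walk}
If $N'\ge5b^2$, then $\frac12e^{-N\psi(b)}\le q_b\le e^{-N\psi(b)}$.
\end{lemma}

\begin{proof}
Up to time $N$, the process $e^{t\psi(b)}\cos\frac{\pi\xi_t}{2b}$ is a martingale, and it vanishes when $|\xi_t|=b$. By optional stopping,
\[
\E_0\Big[\cos\frac{\pi\xi_N}{2b}\cdot1_{\{\max_{t\le N}|\xi_t|<b\}}\Big]=e^{-N\psi(b)} .
\]
Let $u=|\xi_N|/b<1$. The walk then reaches $0$ before $\pm b$ with probability $1-u$, and the expected time to reach one of these points is $b^2u(1-u)$. By Markov's inequality, the conditional probability of completing $E_b$ is between $\frac45(1-u)$ and $1-u$. The lemma follows from $\frac2\pi\cos\frac{\pi u}2\le1-u\le\cos\frac{\pi u}2$ and $\frac8{5\pi}>\frac12$.
\end{proof}

The price sequences below are concatenations of conditioned visits. If they are shorter than $T$, they are padded with zeros.

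\begin{proof}[Proof of Theorem \ref{thm:value}]
The case $Q=0$ is trivial, so assume $Q\ne0$. Let $X$ attain the maximum $v=\frac8{\pi^2}\val(\mathcal C,Q)$. On a sequence of type $(\mathcal C,Q)$, the spread $X^{1/2}y_t$ has $\rad\le1$, $\sw_1\le1/r$ and $\var_1\ge v$. This proves the first claim.

Let $\mathcal H$ be the convex hull of $\{uu^\top:u\in\mathcal C\}$. We claim that $Q$ lies in the closed convex set $v\mathcal H-\{P:P\succeq0\}$. Otherwise a separating hyperplane gives a nonzero $X'\succeq0$ with $X'\circ Q>v\max_{u\in\mathcal C}u^\top X'u$, contrary to the definition of $v$. By Carath\'eodory's theorem there are thus $k\le n^2+1$ points $u_i\in\mathcal C$ and weights $v_i\ge0$ such that
\[
Q\preceq\sum_iv_iu_iu_i^\top,\qquad\sum_iv_i=v .
\]
Take a large integer $b$. For each $i$, make a visit along $u_i/b$ with $N=\lceil v_ib^2\rceil$ and $N'=5b^2$, conditioned on $E_b$. The resulting sequence has type $(\mathcal C,Q)$. Each visit multiplies the expected wealth by at most $1/q_b$. By Lemma \ref{lem:walk} and \eqref{eq:psi},
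\[
\E[\log W_T]\le\log\E[W_T]\le\frac{\pi^2}8v+k\log2+o(1)\qquad\text{as }b\to\infty .
\]
Some sequence in the support therefore satisfies the stated bound.
\end{proof}

\subsection{The Cost of Not Knowing the Band}

The next lemma shows that a trader loses a constant in each visit if she knows the width of its band only up to a relative error of $1/\sqrt d$.

\begin{lemma}\label{lem:rays}
There is an absolute constant $C\in\mathbb N$ with the following property. Let $d\ge1$, let $L\ge C\sqrt d$ be an integer, and let $N=\lceil CL^2\sqrt d\rceil$ and $N'=20L^2$. Fix unit vectors $e_1,\ldots,e_M$. Let $b_1,\ldots,b_M\in[L,2L]$ be independent random integers, none of which takes any value with probability above $2\sqrt d/L$. Let the price make $M$ visits, the $j$th along $e_j$ and conditioned on $E_{b_j}$. Put $H=\frac{\pi^2}8\sum_jN/b_j^2$. Then $M\le H\le3CM\sqrt d$, and every trader satisfies
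\[
\E[H-\log W_T]\ge3M,\qquad\Pr[\log W_T\ge H-M]\le e^{-M}.
\]
\end{lemma}

\begin{proof}
The bounds on $H$ are immediate. Let $k=\lfloor L/(512\sqrt d)\rfloor$. If $C$ is large enough, then Lemma \ref{lem:walk} and \eqref{eq:psi} give, for all $b\in[L,2L]$,
\begin{equation}\label{eq:q}
\frac{q_{b-k}}{q_b}\le2\exp\Big(-\frac{\pi^2Nk}{32L^3}\Big)\le\frac1{256},\qquad q_b\ge\exp\Big(-\frac{\pi^2N}{8b^2}-1\Big).
\end{equation}
Here we used $Nk/L^3\ge C/1024$ and $N/L^4\le2/C$.

Condition on the trader's random bits and on everything that precedes visit $j$. Let $W$ and $W'$ be her wealth before and after this visit. Then $W'\ge0$ and $\E_0W'=W$, so
\[
\E[W'q_{b_j}]=\sum_b\Pr[b_j=b]\,\E_0[W'1_{E_b}]\le W .
\]
Let $J$ be the event that the walk lies in $E_{b_j}\setminus E_{b_j-k}$. By \eqref{eq:q}, $J$ fails with probability at most $1/256$. A given walk lies in $E_b\setminus E_{b-k}$ for at most $k$ values of $b$, and hence
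\[
\E[W'q_{b_j}1_J]=\sum_b\Pr[b_j=b]\,\E_0[W'1_{E_b\setminus E_{b-k}}]\le\frac{2\sqrt d}L\,kW\le\frac W{256}.
\]
Applying Cauchy--Schwarz on $J$ and on its complement gives $\E\sqrt{W'q_{b_j}}\le\sqrt W/16+\sqrt W/16$. We multiply over the visits and use the second part of \eqref{eq:q}:
\[
\E\sqrt{W_Te^{-H}}\le e^{M/2}\,8^{-M}\le e^{-3M/2}.
\]
The two claims follow from Jensen's and Markov's inequalities, respectively.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\eps_0=1/(3C)$, $d=\lfloor\min\{n/2,\eps_0^2/\eps^2\}\rfloor$ and $L=180Cn$. Form $\lfloor n/(2d)\rfloor$ disjoint blocks of standard basis vectors, each consisting of $d$ left vectors $f_i$ and $d$ right vectors $f'_k$. In each block use the $d^2$ directions $e_{ik}=(f_i+f'_k)/\sqrt2$. The total number of directions is $M\ge nd/4$. Draw each $b_{ik}$ uniformly from the integers in $[L,L+L/(2\sqrt d)]$, and generate the prices as in Lemma \ref{lem:rays}. This takes $\mathcal O(n^5)$ steps.

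We show that a single spread fits all of these bands. Let $\sigma_{ik}=L^2/b_{ik}^2-1\in[-1/\sqrt d,0]$. Define $A$ on each block by
\[
Af_i=f_i,\qquad Af'_k=\sum_i\sigma_{ik}f_i+\Big(1-\sum_i\sigma_{ik}^2\Big)^{1/2}f'_k ,
\]
and let it vanish on unused coordinates. The nonzero columns of $A$ are unit vectors, so $\|A\|\le\sqrt n$ and $\|Ae_{ik}\|^2=1+\sigma_{ik}=L^2/b_{ik}^2$. The spread $Ay_t$ therefore has $\rad\le L$, $\sw_1\le\sqrt n$ and $\var_1\ge\frac8{\pi^2}L^2H$. Consequently
\[
\Gamma\ge H\big(1-60\sqrt n/L\big)\ge H-M .
\]
Also $\eps H\le3C\eps M\sqrt d\le M$. By Lemma \ref{lem:rays},
\[
\E[(1-\eps)\Gamma-\log W_T]\ge\E[H-\log W_T]-2M\ge M .
\]
Some sequence in the support thus has $R_T^\eps\ge M=\Omega(\min\{n/\eps^2,n^2\})$.
\end{proof}

\subsection{Computational Lower Bounds}

\begin{proof}[Proof of Proposition \ref{prop:np}]
Take a graph on $n$ vertices with at least one edge, and let $f_1,\ldots,f_n$ be the standard basis. For each vertex $i$, move the price by unit steps from $0$ to $nf_i$, then to $-nf_i$, and back to $0$. For each edge $ij$, make $n^3$ round trips of two steps between $0$ and $(f_i-f_j)/2$.

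Normalize a basket so that $\|x\|_\infty=1$. Its best offset is $a=0$, which gives $\rad=n$, and its score is then
\[
\frac{\pi^2}8\cdot\frac{4n\|x\|^2+\frac{n^3}2\sum_{ij}(x_i-x_j)^2}{(n+30\|x\|)^2}.
\]
The sum over the edges is convex in $x$, so its maximum is attained at a vertex of the cube and equals four times the maximum cut. The best score is thus $(1+o(1))\frac{\pi^2}4n$ times the maximum cut. The latter is NP-hard to approximate within any constant factor smaller than $17/16$ \cite{Has01}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:comp}]
We may assume that $\beta<1$. Suppose that such a trader exists. We build a test for $M=\lceil n^{2-\beta/2}\rceil$ vectors $u_1,\ldots,u_M$. Let
\[
d=n,\qquad L=n^2,\qquad\kappa=\frac{3L}{2\sqrt n},\qquad e_j=\frac{u_j}{\|u_j\|},\qquad b_j=\lfloor\kappa\|u_j\|\rfloor .
\]
In both cases of Assumption \ref{ass}, concentration of the Gaussian norm shows that all the $b_j$ lie in $[L,2L]$ with probability $1-o(1)$. We condition on this event. The test generates the prices of Lemma \ref{lem:rays}. Their length $T$ is polynomial in $n$, and the conditioned walks can be sampled by dynamic programming. The test runs $T^2$ independent copies of the trader, and declares the second case if some copy has $\log W_T\ge H-M$.

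In the first case, the lengths $\|u_j\|$ are independent of the directions $e_j$, and their density before the conditioning is at most $1$. So Lemma \ref{lem:rays} applies given the directions, and the test errs with probability at most $T^2e^{-M}=o(1)$.

In the second case $|x^\top u_j|\in[1-\frac1n,1+\frac1n]$ for all $j$. The hidden basket $x$ therefore has $\sw_1=1$,
\[
\rad\le\kappa\Big(1+\frac1n\Big),\qquad\text{and}\qquad|x^\top e_j|\ge\Big(1-\frac1n\Big)\frac{\kappa}{b_j+1}.
\]
Hence $\Gamma_1\ge H(1-\mathcal O(1/n))=H-o(M)$. For large $n$, the trader's guarantee on the generated sequence gives $\E[\log W_T]\ge H-M/2$. A trader can at most double her wealth in one step, since the opposite step is also allowed. So $\log W_T\le T$. As $H\ge M$, each copy reaches the threshold $H-M$ with probability at least $M/(2T)\ge1/T$, and all copies fail with probability at most $e^{-T}$. This contradicts Assumption \ref{ass}.
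\end{proof}

\end{document}
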